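# Optimal Response-Selective Sampling for Ultra-high Dimensional Variable Screening

Claude

*Autonomous unpublished manuscript*

**Abstract** In a response-selective study, the investigator decides how many subjects to take from each of $R$ categories and may revise that decision as data arrive. We determine the first-order value of this freedom for retaining predictors that are marginally associated with the response. No regression model is assumed. An oracle that knows the category-wise distributions $F$ of a single active predictor, but not its position among $p$ predictors, needs $\log p/C(F)$ subjects, where $C(F)$ is a capacity. Classical theory suggests that a sequential design can learn the oracle allocation at negligible cost. We prove that it cannot. If $R\log^2 n=o(\log p)$ and $p^{o(1)}$ predictors are retained, every sequential design with $n$ subjects is matched to first order, simultaneously over any $n$ candidates for $F$, by an allocation drawn before any data are seen. For fixed $R$ and fixed signals, the smallest worst-case ratio of expected sample size to oracle sample size is exactly $R/(e\log 2)$. Equal allocation with a rank statistic attains it. For screening one category against the rest, 1:1 case-control sampling has ratio at most 4 for every $R$, and this is optimal in the limit of many small control categories. When predictors are independent within categories and the active ones share their distributions, sequential design attains the oracle rate once their number exceeds $\sqrt p$ by a power of $p$. Below that boundary it still loses a factor of order $R$.

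**Keywords:** Case-control study; Categorical response; Channel capacity; Feature screening; Sequential design

## 1 Introduction

Feature screening reduces a very large collection of predictors to a short list that contains the important ones (Fan and Lv 2008). For a categorical response, the available utilities include the Kolmogorov filter (Mai and Zou 2013), the mean-variance index (Cui et al. 2015), pairwise mean differences (Pan et al. 2016) and information gain (Ni and Fang 2016). Sharp limits in a multiclass model with rare useful features are studied by Moryoussef and Kipnis (2026).

Xie et al. (2019) proposed a rank statistic for screening each category against the rest, and applied it to response-selective samples, in which the investigator sets the category proportions. Their simulations with equal proportions show large gains over prospective sampling. Their theory does not say which proportions to use, although the choice matters. For two categories sampled in proportions $(\pi_1,\pi_2)$, their statistic estimates $\pi_2\{\Pr(X^{(1)}\le X^{(2)})-1/2\}$, where $X^{(1)}$ and $X^{(2)}$ are independent draws from the two categories. The utility therefore depends on the design, contrary to an identity used in the proof of their Theorem 2. Qin et al. (2025) examine this dependence under label shift.

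The best proportions depend on the unknown distributions of the active predictors, so it is natural to choose them sequentially. Chernoff (1959) showed that, for a fixed testing problem with vanishing error probability, a sequential design performs to first order as well as an oracle. Garivier and Kaufmann (2016) proved the analogous result for bandits. Limits to adaptivity are known in other settings: communication over a known channel (Shannon 1956), sparse estimation up to constant and logarithmic factors (Arias-Castro et al. 2013), bandits at moderate confidence (Simchowitz et al. 2017), two-arm trials with a fixed budget (Wang et al. 2024) and sampling with nonresponse (Tao 2026). Adaptivity can help when it selects which *predictors* to examine (Haupt et al. 2011; Ouyang et al. 2025). Here every predictor is observed on every subject, and only the category is selected.

This paper asks how well any response-selective design can screen. The main finding is that Chernoff's principle fails when the sample size is driven by multiplicity. Until an active predictor can be located, inactive predictors imitate it so well that the design cannot respond to it. As a consequence, two familiar designs have optimality properties among all sequential, randomized and optionally stopped designs, with the explicit constants $R/(e\log2)$ and 4.

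Some ingredients are classical. The exponent for a fixed allocation goes back to Hoeffding (1965), and its attainment by ranks to Hájek (1974). Majani and Rumsey (1991) showed that a uniform binary input achieves a fraction $(e\log 2)/2$ of channel capacity, and Shulman and Feder (2004) also treat larger input alphabets. To our knowledge, the reduction of sequential to nonadaptive screening designs, the resulting minimax theorems, the factor 4 and the transition in Theorem 5 are new.

Section 2 states the results. Sections 3 and 4 give analytic examples and numerical consequences. Section 5 lists limitations, and the Appendix contains the proofs.

## 2 Main results and methodologies

### 2.1 Variable screening with a fixed allocation

Let $Y\in\{1,\ldots,R\}$ have population probabilities $p_r>0$, and let $\boldsymbol X=(X_1,\ldots,X_p)^\top$. A *pattern* is an $R$-tuple $F=(F_1,\ldots,F_R)$ of continuous distributions on $\mathbb R$. The pattern $F^{(j)}$ of $X_j$ consists of its conditional distributions given $Y=1,\ldots,R$.

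We describe irrelevance by a linear hypothesis, as in Akritas et al. (1997). Fix a proper linear subspace $V\subset\mathbb R^R$ containing $\boldsymbol 1=(1,\ldots,1)$. A pattern $G$ is *null* if $(G_1(B),\ldots,G_R(B))\in V$ for every Borel set $B$, and *active* otherwise. Two cases are of main interest.

(i) (Overall screening) $V_0=\operatorname{span}(\boldsymbol 1)$. A null pattern means that $X_j$ is independent of $Y$.

(ii) (Category-specific screening) $V_1=\{v:v_1=\sum_{r\ge2}w_rv_r\}$, where $w_r=p_r/(1-p_1)$. A null pattern means that $X_j$ is independent of the event $\{Y=1\}$ in the population.

Let $\mathcal A$ be the set of predictors with active patterns, and let $s=|\mathcal A|$. Thus activity is marginal throughout. The goal is a list $\hat{\mathcal A}$ of at most $d$ predictors containing $\mathcal A$.

Write $D$ for Kullback–Leibler divergence, with natural logarithms. For $N\in[0,\infty)^R$, put $|N|=\sum_rN_r$ and

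$$
I(N,F)=\inf_{G\text{ null}}\sum_{r=1}^RN_rD(F_r\|G_r),\qquad C(F)=\sup_{\pi}I(\pi,F), \tag{2.1}
$$

where $\pi$ ranges over probability vectors and $0\cdot\infty=0$. The function $I(\cdot,F)$ is nondecreasing and positively homogeneous, and $C(F)\le\log R$. By Pinsker's inequality, $I(\pi,F)>0$ if $F$ is active and all $\pi_r>0$. For $V_0$, $I(\pi,F)$ is the mutual information between predictor and category, and $C(F)$ is Shannon's capacity.

The screening procedure has two steps. First take a pilot of $k$ subjects from each category. Their values of $X_j$ cut the line into a partition $\mathcal P_j$ with $K=Rk+1$ intervals. Then take $N_r$ further subjects from category $r$, with $n=|N|$, and let $\hat F^{(j)}$ be their cell frequencies within categories. Define

$$
\hat I_j=I(N,\hat F^{(j)}), \tag{2.2}
$$

using (2.1) on the finite set of cells, and retain the $d$ largest values. This is a log likelihood ratio for an $R\times K$ table, and it depends only on ranks. We write $F^{\mathcal P}$ for the cell probabilities of $F$ on a partition $\mathcal P$.

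Limits are taken as $p\to\infty$ and $n\to\infty$, and $\epsilon\in(0,1)$ is fixed. We use two conditions.

(C1). $R\le n$, $R\log^2n=o(\log p)$ and $\log d=o(\log p)$.

(C2). $R^2k\log^2n=o(\log p)$ and $s\le\min(d,n)$.

Condition (C1) allows $\log p=n^a$ and $R=n^{\xi}$ with $\xi<a\le 1$. Neither condition restricts moments or dependence among predictors.

**THEOREM 1** *Suppose Conditions (C1) and (C2) hold, and put $\gamma=\log p+2RK\log(n+1)$. Uniformly over allocations and joint distributions of the predictors, the following hold with probability tending to one.*

*(i) (No false positives) Every inactive $j$ has $\hat I_j<\gamma$.*

*(ii) (Sure screening and ranking consistency) Every $j$ with $I\{N,(F^{(j)})^{\mathcal P_j}\}\ge(1+\epsilon)\log p$ has $\hat I_j>\gamma$ and is retained.*

*If $R$, $s$ and the active patterns are fixed, $n=O(\log p)$ and $k\to\infty$, then (ii) also holds with $F^{(j)}$ in place of $(F^{(j)})^{\mathcal P_j}$.*

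### 2.2 Variable screening with sequential response-selective samples

A *sequential procedure* chooses the category $Y_t$ of subject $t$ using external randomness and all earlier data. It then observes a fresh draw of $\boldsymbol X$ from that category. At a stopping time $T$ it reports at most $d$ predictors, chosen by any rule, marginal or not. The procedure is *nonadaptive* if its categories are drawn before any data are seen.

Let $\mathcal M(F)$ be the class of models in which predictors are independent within each category, one predictor has the active pattern $F$, and the others have arbitrary null patterns. The *power* of a procedure is

$$
\beta(F)=\inf_{\mathcal M(F)}\Pr(\mathcal A\subset\hat{\mathcal A}).
$$

**THEOREM 2** *Suppose Condition (C1) holds. Let $\mathcal F$ be a set of at most $n$ active patterns, which may depend on $p$ and may be known to the investigator.*

*(i) (Reduction to a nonadaptive design) There are priors $Q_F$ on $\mathcal M(F)$, $F\in\mathcal F$, with the following property. For every sequential procedure there is a random sequence of categories, whose law does not depend on $F$ and whose counts after $t$ steps are $N_t$, such that*

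$$
\Pr\nolimits_{Q_F}(T\le t,\ \mathcal A\subset\hat{\mathcal A})\le\Pr\{I(N_t,F)>(1-\epsilon)\log p\}+o(1). \tag{2.3}
$$

*The error is uniform over $t\le n$, $F\in\mathcal F$ and procedures. For a nonadaptive procedure, $N_t$ is its own allocation.*

*(ii) (No gain from adaptation) For every sequential procedure with $n$ subjects and power $\beta$, there is a nonadaptive procedure with at most $(1+\epsilon)n+R$ subjects whose power is at least $\beta(F)-o(1)$, uniformly over $F\in\mathcal F$.*

*(iii) (Oracle sample size) If $nC(F)\le(1-\epsilon)\log p$, every procedure with $n$ subjects has $\beta(F)\to0$. If $nC(F)\ge(1+\epsilon)\log p$, some nonadaptive procedure that knows $F$ has $\beta(F)\to1$.*

Part (ii) holds pattern by pattern, so it is stronger than a minimax statement. It places no restriction on signal strength or smoothness. Its nonadaptive procedure may use $\mathcal F$. When $R$ and $\mathcal F$ are fixed and $n=O(\log p)$, Theorem 1 shows that the ranking can be done by (2.2), at the cost of $o(\log p)$ pilot subjects.

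*Remark 1.* Other active predictors do not remove the obstruction. Suppose up to $p/2$ predictors have a given joint law, independent of the rest within categories. A procedure could simulate them itself, so (2.3) still applies to an additional active predictor hidden among the rest.

### 2.3 Minimax designs

From now on $R$ and $V$ are fixed and $k=\lceil(\log p)^{1/3}\rceil$. In this subsection $\log d=o(\log p)$. Call a sequence of procedures *sure* if $\beta(F)\to1$ for every fixed active pattern. Its *price* is its worst ratio to the oracle sample size:

$$
\sup_{F\text{ active}}\ \limsup_{p\to\infty}\ \sup_{\mathcal M(F)}\frac{E(T)}{\log p/C(F)}.
$$

For a positive probability vector $\pi$ and known $s$, define the *$\pi$-procedure* as follows. After the pilot, raise the counts to $\lceil m\pi_r\rceil$ at stage $m=1,2,\ldots$. Stop when $s$ of the statistics (2.2) exceed

$$
\bar\gamma=\log p+2RK\log(\bar m+R+1),
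$$

or at stage $\bar m=\lfloor\log^2p\rfloor$. Report the $d$ largest. Prices refer to $s=1$.

**THEOREM 3** *(Optimality of equal allocation) For overall screening, every sure sequential procedure has price at least*

$$
\frac{R}{e\log2}.
$$

*The $\pi$-procedure with $\pi=(1/R,\ldots,1/R)$ is sure and has exactly this price.*

**THEOREM 4** *(Case-control sampling) For category-specific screening, the $\pi$-procedure with $\pi=(1/2,w_2/2,\ldots,w_R/2)$ is sure and has price at most $4$. Every sure sequential procedure has price at least*

$$
\frac{4}{(1+\sqrt{w_{\max}})^2},\qquad w_{\max}=\max_{r\ge2}w_r.
$$

The price of not knowing the signal thus grows linearly in $R$ for overall screening. It stays bounded for category-specific screening, however rare the target category is.

*Remark 2.* The upper bounds hold under arbitrary dependence and for any fixed, known $s$. By Lemmas 5 and 6, the expected sample size is at most $\{1+o(1)\}\log p/\min_{j\in\mathcal A}C(F^{(j)})$ times $R/(e\log2)$ or 4, respectively.

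*Remark 3.* The factor 4 does not require knowledge of the prevalences. One can draw controls at random from the non-cases and apply (2.2) to the two groups, because the proof of Lemma 6(ii) bounds exactly this two-sample information. The lower bound in Theorem 4 uses inactive predictors that are associated with other categories. It concerns the setting in which sparsity is assumed only for category 1.

### 2.4 Many active predictors with a common pattern

A pattern shared by enough predictors can be estimated before most of them are located. Consider overall screening with predictors independent within categories. Let each predictor independently have the fixed active pattern $F$ with probability $q=p^{-\alpha}$, $0<\alpha<1$, and an arbitrary preassigned null pattern otherwise. Take $d=\lceil pq\log p\rceil$. Power now means $E|\hat{\mathcal A}\cap\mathcal A|/(pq)$, minimized over the null patterns. Put $n^*(F)=\alpha\log p/C(F)$, and consider fixed sample sizes $n=O(\log p)$.

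**THEOREM 5**

*(i) (Oracle bound) If $n\le(1-\epsilon)n^*(F)$, the power of every sequential procedure tends to zero.*

*(ii) (Dense case) If $\alpha<1/2$, a two-stage procedure that does not know $F$ has power tending to one whenever $n\ge(1+\epsilon)n^*(F)$.*

*(iii) (Sparse case) If $\alpha>1/2$, there are $R$ patterns with a common value of $n^*$ such that power tending to one at all of them requires, for large $p$,*

$$
n\ge(1-\epsilon)\Big(2-\frac1\alpha\Big)\frac Re\,n^*.
$$

*For every $F$ and $\alpha$, equal allocation has power tending to one if $n\ge(1+\epsilon)Rn^*(F)/(e\log2)$.*

The exponent $1/2$ is the one that separates dense from sparse mixtures in signal detection (Ingster 1997; Donoho and Jin 2004). Here it separates a price of one from a price of order $R$.

## 3 Examples

*Example 1 (rare values).* For $v\in[0,\infty)^R$ and small $\delta>0$, define

$$
F^{\delta v}_r=\delta v_r\,\mathrm{Unif}[0,1]+(1-\delta v_r)\,\mathrm{Unif}[1,2].
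$$

Put $\psi(a,b)=a\log(a/b)-a+b\ge0$, with $\psi(0,b)=b$, and

$$
\phi(\pi,v)=\inf_{g\in V,\ g\ge0}\sum_r\pi_r\psi(v_r,g_r).
$$

The divergence between Bernoulli laws with means $x$ and $y$ is $\psi(x,y)+\psi(1-x,1-y)$. Reducing the data to the indicator of $[0,1]$ therefore gives

$$
I(\pi,F^{\delta v})\ge\delta\phi(\pi,v),\qquad D(F_r^{\delta v}\|F_r^{\delta g})=\delta\psi(v_r,g_r)+O(\delta^2). \tag{3.1}
$$

For $V_0$, suppose $v_a=1$ and $v_b=0$. Taking $\pi_a=1/e=1-\pi_b$ gives $\phi(\pi,v)=1/e$, so $C(F^{\delta v})\ge\delta/e$.

*Example 2 (imbalanced allocation).* For $V_0$ and a given positive $\pi$, take $v_a=1$, $v_b=0$ and $v_r=\pi_a/(\pi_a+\pi_b)$ otherwise. Use this last value for every $g_r$ in (3.1) and let $\delta\to0$. Then

$$
\sup_F\frac{C(F)}{I(\pi,F)}\ge\frac1{e\pi_a\log(1+\pi_b/\pi_a)}\ge\frac1{e\pi_b}. \tag{3.2}
$$

Sampling in proportion to prevalence can therefore cost $1/(e\min_rp_r)$ times the oracle sample size.

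*Example 3 (weak normal shifts).* For $V_0$, let $F_a=\mathcal N(h,1)$, $F_b=\mathcal N(-h,1)$ and $F_r=\mathcal N(0,1)$ otherwise, with $(a,b)$ unknown. Then $I(N,F)\le h^2(N_a+N_b)/2$, and some pair has $N_a+N_b\le2n/R$. Under (C1), Theorem 2 shows that power tending to one for all pairs requires $n\ge\{1-o(1)\}R\log p/h^2$. Since $C(F)\sim h^2/2$ as $h\to0$, this is $R/2$ times the oracle sample size. Ordinary location shifts thus come close to the worst case, $R/(e\log2)\approx0.53R$.

## 4 Applications

The following figures are first-order worst-case ratios, not results of a data analysis.

With two categories, 1:1 sampling needs at most about 6.2% more subjects than the oracle. No sequential rule improves this guarantee.

The lung carcinoma data used by Xie et al. (2019) have five categories, with 139, 21, 6, 20 and 17 specimens. Applying (3.2) to the two smallest categories shows that these proportions can require more than 14 times the oracle sample size. Equal allocation reduces the worst case to about 2.65, which is the best possible value.

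For their ten-category digit problem, the best possible price for overall screening is about 5.31. If one digit is the target, 1:1 case-control sampling has price at most 4.

## 5 Conclusion

For a sparse signal in ultrahigh dimension, learning a good allocation requires as much information as finding the predictor. The allocation can therefore be settled in advance without first-order loss.

The results have several limits. They concern marginal activity and do not cover pure interactions. They assume that each category is available on demand at equal cost. Theorems 3–5 keep $R$ and the patterns fixed, and the stopping rule uses the number of active predictors. The comparisons ignore $o(1)$ differences in power, so they do not rule out gains from adaptation when the error probability must be as small as a power of $1/p$. The exact prices in Theorem 4 for a given $w$ with $R\ge3$, and in Theorem 5 for $1/2\le\alpha<1$, remain open.

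## Appendix

Write $\lambda_F=R^{-1}\sum_rF_r$. If $G$ is null and $\lambda$ is a continuous distribution, then $G_r^\lambda=(nG_r+\lambda)/(n+1)$ defines a null pattern, because $\boldsymbol1\in V$. For every $H$ and $|N|\le n$,

$$
\sum_rN_rD(H_r\|G_r^\lambda)\le\sum_rN_rD(H_r\|G_r)+1. \tag{A.1}
$$

Also $F_r\le R(n+1)G_r^{\lambda_F}$. The same facts hold on a finite set of cells.

**LEMMA 1** *Let $P$ and $Q$ be probability measures with $u=dP/dQ\le B$. For $0<\epsilon<1$ and $\theta=\epsilon/\{2\log(eB)\}$,*

$$
E_Pu^\theta\le e^{\theta(1+\epsilon)D(P\|Q)},\qquad E_Pu^{-\theta}\le e^{-\theta(1-\epsilon)D(P\|Q)}.
$$

*Proof of Lemma 1.* For $0\le u\le B$,

$$
u^{1+\theta}-1-(1+\theta)(u-1)\le\theta(1+\theta)B^\theta\psi(u,1),
$$

$$
1+(1-\theta)(u-1)-u^{1-\theta}\ge\theta(1-\theta)B^{-\theta}\psi(u,1).
$$

Indeed, all four functions and their first derivatives vanish at 1, and the second derivatives are ordered as displayed. Integrate against $Q$, using $E_Qu=1$ and $E_Q\psi(u,1)=D(P\|Q)$. Finally, $(1+\theta)B^\theta\le e^{\epsilon/2}\le1+\epsilon$ and $(1-\theta)B^{-\theta}\ge1-\epsilon$. ∎

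**LEMMA 2** *Fix a partition $\mathcal P$ with $K$ cells and an allocation $N$ with $|N|=n$. Let $\hat I$ be the statistic (2.2) for a predictor with pattern $F$.*

*(i) If $F$ is null, then $\Pr(\hat I\ge x)\le(n+1)^{RK}e^{-x}$.*

*(ii) For every $F$, with $\theta=\epsilon/[2\log\{eR(n+1)\}]$,*

$$
\Pr\{\hat I\le(1-\epsilon)I(N,F^{\mathcal P})-x-1\}\le(n+1)^{RK}e^{-\theta x}.
$$

*Proof of Lemma 2.* There are at most $(n+1)^{RK}$ frequency tables $H$. Each has probability at most $\exp\{-\sum_rN_rD(H_r\|F_r^{\mathcal P})\}$. For null $F$ this is at most $e^{-I(N,H)}$, which proves (i).

For (ii), fix a table with $I(N,H)\le y$. Let $G$ attain this infimum and put $G'=G^\lambda$ with $\lambda=\lambda_{F^{\mathcal P}}$. Let $S$ be the log likelihood ratio of $F^{\mathcal P}$ to $G'$. When the observed table is $H$, (A.1) gives

$$
S\le\sum_rN_rD(H_r\|G_r')\le y+1.
$$

By Markov's inequality and Lemma 1, the event $S\le y+1$ has probability at most $\exp\{\theta(y+1)-\theta(1-\epsilon)I(N,F^{\mathcal P})\}$. Sum over tables. ∎

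**LEMMA 3** *Fix $F$ and $\eta>0$. For every finite interval partition whose cells have positive and sufficiently small $\lambda_F$-mass,*

$$
I(N,F)-\eta|N|\le I(N,F^{\mathcal P})\le I(N,F)\quad\text{for all }N. \tag{A.2}
$$

*The pilot partition satisfies (A.2) with probability at least $1-c^{-1}e^{-ck}$, where $c=c(F,\eta)>0$.*

*Proof of Lemma 3.* The upper bound is the data processing inequality and holds for every partition. Put $\lambda=\lambda_F$ and $f_r=dF_r/d\lambda\le R$, and let $\bar f_r$ be the cell averages of $f_r$ under $\lambda$. A null table $G$ extends to the null pattern $\tilde G_r=\sum_{J\in\mathcal P}G_r(J)\lambda(\cdot\mid J)$, and

$$
D(F_r\|\tilde G_r)=D(F_r^{\mathcal P}\|G_r)+\int(f_r\log f_r-\bar f_r\log\bar f_r)\,d\lambda.
$$

As the largest cell mass tends to zero, $\bar f_r\to f_r$ in $L^1(\lambda)$. This is clear for continuous functions of $\lambda(-\infty,x]$. It extends to $f_r$ because those functions are dense and averaging is a contraction. Since $u\log u$ is uniformly continuous on $[0,R]$, the integral tends to zero. This proves (A.2).

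Now split the line into $m$ intervals of $\lambda$-mass $1/m$. Each misses the pilot with probability at most $e^{-kR/m}$. If none does, every pilot cell has mass at most $2/m$. Almost surely, every pilot cell has positive mass. Take $m$ large and fixed. ∎

*Proof of Theorem 1.* Condition on the pilot. By Lemma 2(i), statement (i) fails with probability at most $(n+1)^{-RK}$.

Apply Lemma 2(ii) with $\epsilon/4$ in place of $\epsilon$ and $x=(\epsilon/4)\log p$. We have $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$ and $\gamma=\{1+o(1)\}\log p$. Hence the probability that some predictor described in (ii) has $\hat I_j\le\gamma$ is at most

$$
s(n+1)^{RK}\exp\left[-\frac{\epsilon^2\log p}{32\log\{eR(n+1)\}}\right], \tag{A.3}
$$

which tends to zero by (C2). On the event in (i), at most $s\le d$ statistics exceed $\gamma$, so all of them are retained. The last assertion follows from Lemma 3. ∎

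The next lemma uses the information projection construction of tests; see Grünwald et al. (2024).

**LEMMA 4** *Suppose Condition (C1) holds and $|\mathcal F|\le n$. For each allocation $N$ with $1\le|N|\le3n$, there is a ranking rule whose power tends to one, uniformly over $N$ and over $F\in\mathcal F$ with $I(N,F)\ge(1+\epsilon/2)\log p$.*

*Proof of Lemma 4.* Put $m=|N|$ and fix $F\in\mathcal F$. By Lemma 3, choose a partition with cells of positive mass such that $I(N,F^{\mathcal P})\ge I(N,F)-1$. Let $G^*$ minimize $\sum_rN_rD(F_r^{\mathcal P}\|G_r')$ over the compact convex set of tables

$$
G'=(mG+\lambda_{F^{\mathcal P}})/(m+1),\qquad G\text{ null}.
$$

Put $u_r=F_r^{\mathcal P}/G_r^*\le R(m+1)$. First-order optimality gives $\sum_rN_rE_{G_r'}u_r\le m$. Hence $\sum_rN_rE_{G_r}u_r\le m+1$ for every null $G$. By the inequality of arithmetic and geometric means,

$$
\prod_r(E_{G_r}u_r)^{N_r}\le(1+1/m)^m\le e.
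$$

Thus $U_j^F=\prod_tu_{Y_t}(X_{tj})$ has mean at most $e$ for every inactive $j$.

Rank by $\max_{F\in\mathcal F}U_j^F$. Some inactive score exceeds $pn^2$ with probability at most $e/n$. For the active predictor, Lemma 1 with $\epsilon/8$ gives $\log U_j^F\ge(1+\epsilon/8)\log p-1$, except with probability $\exp(-c_\epsilon\log p/\log n)$. This lower bound eventually exceeds $\log(pn^2)$. ∎

*Proof of Theorem 2.* The proof of (i) is a truncated second moment argument, a device also used for all-or-nothing thresholds (Reeves et al. 2019). Two difficulties arise here. The least favourable null pattern depends on the allocation, and the allocation depends on every column of the data. We handle them by randomizing the null patterns and stopping the likelihood ratios.

*Step 1: the priors.* Let $\lambda$ be the average of all distributions occurring in $\mathcal F$. For each $F\in\mathcal F$ and each integer allocation $m$ with $|m|\le n$, choose a null $G$ within 1 of the infimum $I(m,F)$, and replace it by $G^\lambda$. This gives a list $\mathcal G$ of $M\le n(n+1)^R$ null patterns. With $B=Rn(n+1)$, (A.1) shows that for all such $F$ and $m$,

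$$
F_r\le BG_r\ \ (G\in\mathcal G),\qquad\min_{G\in\mathcal G}\sum_rm_rD(F_r\|G_r)\le I(m,F)+2. \tag{A.4}
$$

Under $P_0$, give every predictor an independent uniform pattern from $\mathcal G$, with predictors independent within categories. Run the procedure for $n$ steps, continuing by a fixed rule if it stops earlier. The category sequence in the theorem is the one generated under $P_0$. Its law does not involve $F$.

Fix $F$. Let $P_j$ be defined like $P_0$, except that predictor $j$ has pattern $F$. Choosing $j$ uniformly defines $Q_F$.

Let $\mathcal D_i$ be generated by the external randomness and the first $i$ observations. Then $Y_{i+1}$ is $\mathcal D_i$-measurable. In terms of densities, the likelihood ratio of $P_j$ to $P_0$ on $\mathcal D_i$ is

$$
L_{ji}=\frac{\prod_{l\le i}f_{Y_l}(X_{lj})}{M^{-1}\sum_{G\in\mathcal G}\prod_{l\le i}g_{Y_l}(X_{lj})}.
$$

Given the external randomness, the density of the data under $P_0$ is the product over $j$ of these denominators. Hence, given $\mathcal D_i$, the coordinates of the next observation are independent, and each has a density that is a mixture of the $g_{Y_{i+1}}$. The processes $L_{j\cdot}$ are therefore $P_0$-martingales with conditionally independent increments. Moreover $L_{j,i+1}\le BL_{ji}$ by (A.4).

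Fix $t\le n$ and define

$$
\sigma=\max\{i\le t:I(N_i,F)\le(1-\epsilon)\log p\},\qquad \Lambda=p^{1-\epsilon/4},\qquad\tau_j=\min\{i:L_{ji}>\Lambda\}.
$$

Since $I(N_i,F)$ is nondecreasing and $\mathcal D_{i-1}$-measurable, $\sigma$ is a stopping time. Put $\mathcal E=\{\sigma=t\}$.

*Step 2: the likelihood ratio stays small until $\sigma$.* Let $S_i^G=\sum_{l\le i}\log(f_{Y_l}/g_{Y_l})(X_{lj})$ and $\theta=\epsilon/\{4\log(eB)\}$. By Lemma 1,

$$
\exp\Big\{\theta S_i^G-\theta(1+\epsilon/2)\sum_rN_{ir}D(F_r\|G_r)\Big\}
$$

is a $P_j$-supermartingale. Apply the maximal inequality and a union bound over $\mathcal G$. Outside an event of probability $\zeta=M\exp(-\theta\epsilon\log p/8)$, we have for all $i\le\sigma$

$$
\log L_{ji}\le\log M+\min_GS_i^G\le\log M+(1+\epsilon/2)\{(1-\epsilon)\log p+2\}+\frac\epsilon8\log p.
$$

Now $\log M\,\log(eB)=O(R\log^2n)=o(\log p)$. So the right side is eventually below $\log\Lambda$, and

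$$
P_j(\tau_j\le\sigma)\le\zeta\to0. \tag{A.5}
$$

*Step 3: the predictor is missed on $\mathcal E$.* By (A.5) and a change of measure,

$$
P_j(\mathcal E,\ T\le t,\ j\in\hat{\mathcal A})\le\zeta+\Lambda P_0(T\le t,\ j\in\hat{\mathcal A}).
$$

The average over $j$ is at most $\zeta+d\Lambda/p$.

*Step 4: the design cannot avoid $\mathcal E$.* Put $Z_j=L_{j,\sigma\wedge\tau_j}$. Under $P_0$ these variables have mean one and are bounded by $B\Lambda$. They are uncorrelated, because stopping preserves the orthogonality of the martingale increments. Hence $\operatorname{Var}_0(p^{-1}\sum_jZ_j)\le B\Lambda/p$.

On $\mathcal E\cap\{\tau_j>\sigma\}$ we have $Z_j=L_{jt}$. Therefore

$$
P_j(\mathcal E)\ge E_0(Z_j;\mathcal E)-E_0(Z_j;\tau_j\le\sigma)\ge E_0(Z_j;\mathcal E)-\zeta.
$$

Averaging gives $p^{-1}\sum_jP_j(\mathcal E)\ge P_0(\mathcal E)-(B\Lambda/p)^{1/2}-\zeta$.

By Steps 3 and 4, the left side of (2.3) is at most

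$$
P_0(\mathcal E^c)+2\zeta+d\Lambda/p+(B\Lambda/p)^{1/2}.
$$

The last three terms tend to zero by (C1). This proves (i).

For (ii), apply (i) with $t=n$ and $\epsilon/4$. Draw $N_n$ in advance and use the allocation $N'=\lceil(1+\epsilon)N_n\rceil$. If $I(N_n,F)>(1-\epsilon/4)\log p$, then $I(N',F)\ge(1+\epsilon/2)\log p$, and Lemma 4 applies.

The first claim of (iii) follows from (i), since $I(N_n,F)\le nC(F)$. For the second, the hypothesis, the bound $C(F)\le\log R$ and (C1) imply $R=o(n)$. Apply Lemma 4 to $\lceil(n-R)\pi\rceil$, with $I(\pi,F)\ge(1-\epsilon/8)C(F)$. ∎

**LEMMA 5** *Fix $s\le d$ active patterns and a positive $\pi$. Uniformly over the null patterns and the dependence among predictors, the $\pi$-procedure retains $\mathcal A$ with probability tending to one, and*

$$
E(T)\le\{1+o(1)\}\frac{\log p}{\min_{j\in\mathcal A}I(\pi,F^{(j)})}.
$$

*Proof of Lemma 5.* By Lemma 2(i), an inactive statistic exceeds $\bar\gamma$ at some stage with probability at most $\bar m(\bar m+R+1)^{-RK}\to0$.

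Let $m_0=\lceil(1+\epsilon)\log p/\min_jI(\pi,F^{(j)})\rceil$. We have $\bar\gamma=\{1+o(1)\}\log p$. By Lemma 3 and the calculation leading to (A.3), all active statistics exceed $\bar\gamma$ at stage $m_0$, except with probability $o(1/\bar m)$. Hence $E(T)\le Rk+m_0+R+o(1)$. Outside the two exceptional events, the statistics above $\bar\gamma$ at stopping are exactly the active ones. Since $\epsilon$ is arbitrary, the lemma follows. ∎

**LEMMA 6** *For every pattern $F$, the following hold.*

*(i) For $V_0$, $I(\boldsymbol1/R,F)\ge(e\log2/R)\,C(F)$.*

*(ii) For $V_1$, $I\{(1/2,w_2/2,\ldots,w_R/2),F\}\ge C(F)/4$.*

*Proof of Lemma 6.* Let $f=(f_1,\ldots,f_R)$ be the densities with respect to $\lambda=\lambda_F$.

(i) Here $I(\pi,F)=\int\phi(\pi,f)\,d\lambda$, and

$$
\phi(\pi,v)=\sum_r\pi_rv_r\log v_r-\bar v\log\bar v,\qquad\bar v=\sum_r\pi_rv_r.
$$

It suffices to compare the integrands. Constant $v$ gives zero, so by homogeneity assume $\min_rv_r=b$ and $\max_rv_r=b+1$. Let $e_b(x)$ be the value of $\phi$ for the two values $b+1$ and $b$ with weights $x$ and $1-x$. Convexity of $u\log u$ gives $\phi(\pi,v)\le e_b(\bar v-b)$. Keeping only the two extreme terms in the infimum defining $\phi$ gives $\phi(\boldsymbol1/R,v)\ge(2/R)e_b(1/2)$. It remains to prove the binary inequality of Majani and Rumsey (1991),

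$$
e_b(x)/e_b(1/2)\le2/(e\log2).
$$

Since $e_b''(x)=-1/(b+x)$ and $e_b(0)=e_b(1)=0$,

$$
e_b(x)=\int_0^1\frac{\Gamma(x,y)}{b+y}\,dy,\qquad\Gamma(x,y)=\min(x,y)-xy.
$$

For $x\le1/2$, the ratio $\Gamma(x,y)/\Gamma(1/2,y)$ is nonincreasing in $y$, while $y/(b+y)$ is nondecreasing. Chebyshev's association inequality for the measure $\Gamma(1/2,y)\,dy/y$ gives

$$
\frac{e_b(x)}{e_b(1/2)}\le\frac{e_0(x)}{e_0(1/2)}=\frac{-2x\log x}{\log2}\le\frac2{e\log2}.
$$

For $x\ge1/2$, the ratio is nondecreasing and $1/(b+y)$ is nonincreasing. The same inequality for $\Gamma(1/2,y)\,dy$ gives the bound $4x(1-x)\le1$.

(ii) Put $\bar f=\sum_{r\ge2}w_rf_r$ and

$$
J(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}.
$$

By joint convexity of $D$, the left side of (ii) is at least the two-sample information $\frac12\int J(f_1,\bar f)\,d\lambda$.

Define $z(a,b)=(a-b)_+^2/(a+b)$, with $z(0,0)=0$. We claim that

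$$
z\le2J(a,b),\qquad\psi(a,b+z)\le2J(a,b). \tag{A.6}
$$

The first inequality is Pinsker's. If $a\le b$, then $z=0$. Both sides of the second inequality then vanish to first order at $a=b$, and their second derivatives in $a$ satisfy $1/a\le2b/\{a(a+b)\}$. If $a>b$, normalize $a+b=1$ and put $x=a-b$. Then $z=x^2$ and $b+z\le a$, so

$$
\psi(a,b+z)\le\frac{(a-b-z)^2}{2(b+z)}=\frac{x^2(1-x)^2}{1-x+2x^2}\le z.
$$

This proves (A.6).

Now let $z=z(f_1,\bar f)$ and $Z=\int z\,d\lambda$. The densities

$$
g_1=\frac{\bar f+z}{1+Z},\qquad g_r=\frac{f_r+z}{1+Z}\quad(r\ge2)
$$

form a null pattern. For $r\ge2$, $D(F_r\|G_r)\le\log(1+Z)\le Z$. Also $D(F_1\|G_1)\le\int\psi(f_1,\bar f+z)\,d\lambda$. By (A.6),

$$
C(F)\le\max_rD(F_r\|G_r)\le2\int J(f_1,\bar f)\,d\lambda,
$$

which proves (ii). ∎

An optionally stopped procedure could examine the categories one after another and stop early when lucky. The next lemma removes this advantage by averaging over signal strengths, in the manner of lower bounds for online search with unknown scale.

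**LEMMA 7** *Let $v^l\notin V$ and $g^l\in V$ be finitely many nonnegative vectors, and let $\omega_l$ be probability weights. Suppose*

$$
\min_l\sup_\pi\phi(\pi,v^l)\ge c_0>0,\qquad\max_r\sum_l\omega_l\psi(v_r^l,g_r^l)\le c_1<\infty.
$$

*Then every sure sequential procedure has price at least $c_0/c_1$.*

*Proof of Lemma 7.* We may assume that all $\omega_l>0$. Fix $\eta>0$, and put

$$
b_l(N)=\sum_rN_r\{\psi(v_r^l,g_r^l)+\eta\},\qquad c=c_1+\eta.
$$

Then $\sum_l\omega_lb_l(N)\le c|N|$. By (3.1), for small enough $\delta$ the patterns $F^{il}=F^{(\delta/i)v^l}$, $i\ge1$, satisfy

$$
I(N,F^{il})\le\delta b_l(N)/i,\qquad C(F^{il})\ge c_0\delta/i.
$$

Fix an integer $m$, and put $A=(1-\epsilon)\log p/\delta$ and $n=\lfloor mA/c\rfloor$. Apply Theorem 2(i) to $\{F^{il}:i\le m\}$. Let $T_{il}$ be the expected sample size under the prior for $F^{il}$. Since the procedure is sure, summing (2.3) over $t$ gives

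$$
T_{il}\ge\sum_{t=0}^n\Pr\{b_l(N_t)/A\le i\}-o(\log p).
$$

For $x\ge0$,

$$
\sum_{i=1}^m\frac{1\{x\le i\}}{i(i+1)}\ge\frac1{1+x}-\frac1{m+1}.
$$

The law of $N_t$ does not depend on $(i,l)$. Jensen's inequality over $l$ therefore yields

$$
\sum_{i,l}\frac{\omega_lT_{il}}{i(i+1)}\ge\sum_{t=0}^n\Big(\frac1{1+ct/A}-\frac1{m+1}\Big)-o(\log p)\ge\frac Ac\{\log(m+1)-1\}-o(\log p).
$$

If the price is $\kappa<\infty$, then $T_{il}\le\{\kappa+o(1)\}\,i\log p/(c_0\delta)$. The left side is then at most $\{\kappa+o(1)\}\log(m+1)\log p/(c_0\delta)$. Thus

$$
\kappa\ge(1-\epsilon)\frac{c_0}{c_1+\eta}\Big\{1-\frac1{\log(m+1)}\Big\}.
$$

Let $m\to\infty$ and $\epsilon,\eta\to0$. ∎

*Proof of Theorem 3.* Lemmas 5 and 6(i) give the upper bound. For the lower bound, put equal weights on the ordered pairs $a\ne b$. Take $v_a=1$, $v_b=0$ and $v_r=1/2$ otherwise, with $g=\boldsymbol1/2$. Example 1 gives $c_0=1/e$, and

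$$
c_1=\{\psi(1,1/2)+\psi(0,1/2)\}/R=(\log2)/R.
$$

Apply Lemma 7. ∎

*Proof of Theorem 4.* Lemmas 5 and 6(ii) give the upper bound. For the lower bound, give weight $w_b$ to each $b\ge2$. For small $h>0$, take

$$
(v_1,v_b)=\Big(1-h,\frac{1+h}{w_b}\Big),\qquad(g_1,g_b)=\Big(1,\frac1{w_b}\Big),
$$

with all other coordinates zero. Then $g\in V_1$, $v\notin V_1$, and

$$
c_1=\max\{\psi(1-h,1),\psi(1+h,1)\}\sim h^2/2.
$$

Every nonnegative $g'\in V_1$ has $g_1'\ge w_bg_b'$. For $\pi$ supported on $\{1,b\}$, it follows that

$$
\phi(\pi,v)\ge\inf_{x\ge y\ge0}\Big\{\pi_1\psi(1-h,x)+\frac{\pi_b}{w_b}\psi(1+h,y)\Big\}.
$$

The objective is convex and its unconstrained minimizer violates $x\ge y$. The infimum is therefore attained at $x=y$. A second-order expansion shows that it equals $\{2+o(1)\}h^2/(1/\pi_1+w_b/\pi_b)$ as $h\to0$.

With $\pi_1=1/(1+\sqrt{w_b})$, the denominator is $(1+\sqrt{w_b})^2$. So we may take $c_0\sim2h^2/(1+\sqrt{w_{\max}})^2$. Apply Lemma 7 and let $h\to0$. ∎

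*Proof of Theorem 5.* The power is the average over $j$ of $\Pr(j\in\hat{\mathcal A}\mid j\text{ active})$. Suppose all inactive predictors have a law $G$ that dominates every $F_r$, and let $L_j$ be the likelihood ratio of $F$ to $G$ in column $j$. For fixed $\eta>0$, a change of measure gives

$$
\frac1p\sum_j\Pr(j\in\hat{\mathcal A},\ L_j\le p^{\alpha-\eta}\mid j\text{ active})\le\frac{p^{\alpha-\eta}d}{p(1-q)}\to0. \tag{A.7}
$$

(i) Let $\pi$ maximize the continuous function $I(\cdot,F)$, and put $G^*=\sum_r\pi_rF_r$. With $G_x=(1-x)G^*+xF_r$, the allocation that moves weight $x$ to category $r$ has information at least $(1-x)C(F)+xD(F_r\|G_x)$. Hence $D(F_r\|G_x)\le C(F)$. Lower semicontinuity gives $D(F_r\|G^*)\le C(F)$ for all $r$.

Mixing $G^*$ with a small multiple of $\lambda_F$ gives a law $G$ with bounded ratios $dF_r/dG$ and $\max_rD(F_r\|G)\le(1+\epsilon/4)C(F)$. Apply Lemma 1 with $\epsilon/4$, conditionally at each step. Since $(1+\epsilon/4)^2(1-\epsilon)\le1-\epsilon/2$, an active $j$ has $L_j\le p^{\alpha(1-\epsilon/4)}$ with probability tending to one. Now use (A.7).

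(ii) First consider an allocation with $I(N,F)\ge(1+\epsilon/2)\alpha\log p$, and the threshold $\alpha\log p+RK\log(n+1)$. By Lemmas 2(ii) and 3, a given active predictor exceeds this threshold with probability tending to one. By Lemma 2(i), the expected number of other predictors exceeding it is at most $2pq=o(d)$. Ranking by (2.2) therefore has power tending to one. This holds for every $\alpha$, and with Lemma 6(i) it proves the last assertion of the theorem.

To learn the allocation, take a pilot and $k^2$ further subjects per category. This costs $o(\log p)$ subjects. Put $\xi_j(\pi)=I(\pi,\hat F^{(j)})\in[0,\log R]$. Because $\xi_j$ is a rank statistic, its null mean $\mu_0(\pi)$ is known.

For a predictor with any fixed pattern $F'$, we claim that $E\xi_j(\pi)\to I(\pi,F')$ uniformly in $\pi$. Each row of the empirical table has expected $\ell^1$ error at most $\sqrt K/k\to0$. By homogeneity and uniform continuity, for each $\eta>0$ there is a constant $c_\eta$ such that

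$$
|\phi(\pi,v)-\phi(\pi,v')|\le\eta(\|v\|_1+\|v'\|_1)+c_\eta\|v-v'\|_1.
$$

Summing over cells and applying Lemma 3 proves the claim. In particular, $\mu_0\to0$ uniformly.

It follows that

$$
\frac1{pq}\sum_j\{\xi_j(\pi)-\mu_0(\pi)\}
$$

has mean $I(\pi,F)+o(1)$. By independence, its variance is $O(p^{2\alpha-1})$. Let $\hat\pi$ maximize it over the at most $(k+1)^R$ probability vectors with denominator $k$. Since $\alpha<1/2$, Chebyshev's inequality gives $I(\hat\pi,F)\to C(F)$ in probability. Conditioning on one predictor being active changes only one bounded summand, so the convergence persists.

Take a fresh pilot and allocate the remaining subjects according to $\hat\pi$, reserving $R$ subjects for rounding up. The first paragraph of this part now applies.

(iii) For $a=1,\ldots,R$, let category $a$ have law $\mathrm{Unif}[0,1-\delta]$ and let all others have law $G=\mathrm{Unif}[0,1]$. These patterns have a common capacity $C$. As in Example 1, $C\ge\delta/e$. Let $P_a$ be the corresponding experiment with null law $G$, and let $P_0$ be the experiment with no active predictors. For small $\eta>0$, put

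$$
m=\frac{(2\alpha-1-\eta)\log p}{-\log(1-\delta)}.
$$

Let $\sigma$ be the last time, up to $n$, at which category $a$ has been sampled at most $m$ times. As before, it is a stopping time. The column likelihood ratios at time $\sigma$ satisfy $0\le L_{j\sigma}\le p^{2\alpha-1-\eta}$ and $E_0L_{j\sigma}=1$. Using $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we obtain on $\mathcal D_\sigma$

$$
D(P_0\|P_a)=-\sum_jE_0\log\{1+q(L_{j\sigma}-1)\}\le pq^2p^{2\alpha-1-\eta}=p^{-\eta}.
$$

Let $n_a$ be the final count in category $a$. Pinsker's inequality gives $P_a(n_a>m)\le P_0(n_a>m)+o(1)$.

By (A.7), the event $\{n_a\le m\}$ contributes $o(1)$ to the power. Since $|\mathcal A|/(pq)\to1$ in $L^1$, the power is at most $P_0(n_a>m)+o(1)$. If it tends to one for every $a$, then all $R$ counts exceed $m$ with positive $P_0$-probability, so $n>Rm$. Use $C\ge\delta/e$ and take $\delta$ and $\eta$ small. ∎
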